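\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Convex Level Sets and Elicitability of Positively Homogeneous Risk Measures without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
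Ayg\"un, Bellini and Laeven showed that a law-invariant, normalized, positively homogeneous functional with convex level sets is an Orlicz premium if it is monotone and geometrically convex. We replace these two assumptions by norm continuity and the Fatou property, both of which follow from geometric convexity alone, and determine the resulting class exactly. Its members are Orlicz premia computed under a power-weighted law of the loss. As a consequence, monotonicity can be deleted from their theorem. We then show that elicitability needs no side conditions: a strictly positive, positively homogeneous, elicitable functional is automatically continuous along mixtures, even when the score is not measurable in the forecast. This leads to a complete description of such functionals, also for unbounded losses and random vectors.
\end{abstract}

\noindent\textbf{Keywords} Orlicz premia, return risk measures, convex level sets, elicitability, automatic continuity.

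\section{Introduction}

Forecasts of a risk measure can be ranked by average scores when the risk measure is elicitable, that is, the unique minimizer of an expected score (\cite{O85}, \cite{G11}). Elicitable functionals have convex level sets under mixtures (CxLS). For monetary risk measures, this condition leads to shortfall risk measures under topological or convexity assumptions (\cite{W06}, \cite{BB15}, \cite{DBBZ16}), and to expectiles under coherence (\cite{Z16}).

For return risk measures, which are normalized, monotone and positively homogeneous (\cite{BLR18}), the corresponding role is played by the Orlicz premia of \cite{HG82}. The main theorem of Ayg\"un, Bellini and Laeven \cite[Theorem~32]{ABL23} identifies every law-invariant, geometrically convex return risk measure with CxLS as an Orlicz premium. In \cite[Theorem~29]{ABL25} the same authors work on $L^\infty_+$ and replace geometric convexity by positivity, weak lower semicontinuity and continuity from above. Both results assume monotonicity, which is what turns convexity of the level sets into convexity of the acceptance set and of its complement. Theorem~36 of \cite{ABL23} does not assume monotonicity, but starts from a given identification function.

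Monotonicity is not implied by elicitability. The premium $\E[X^2]/\E[X]$ is elicitable and positively homogeneous, yet it decreases when a loss with equally likely values $1$ and $10$ is replaced by one with values $2$ and $10$. It belongs to the family of \emph{weighted Orlicz premia}
\begin{equation}\label{eq:H}
H_{p,\Phi}(X)=\inf\big\{k>0 : \E\big[X^p(\Phi(X/k)-1)\big]\le 0\big\},
\end{equation}
where $p\in\R$ and $\Phi$ is nondecreasing. Our three main results show that the exponent $p$ is all that has to be added when monotonicity is given up.

First, for losses bounded away from zero and infinity, we determine all law-invariant, normalized, positively homogeneous functionals with CxLS that are norm continuous and have the Fatou property. They are the premia \eqref{eq:H}, subject to one explicit restriction on $(p,\Phi)$ (Theorem~\ref{th:cxls}). Neither regularity condition can be omitted.

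Second, geometric convexity implies both regularity conditions and allows the choice $p=0$. Hence the theorem of \cite{ABL23} holds without monotonicity, which becomes part of the conclusion (Theorem~\ref{th:gg}).

Third, we characterize the strictly positive, positively homogeneous, elicitable functionals with no assumption of monotonicity, convexity, continuity or identifiability (Theorem~\ref{th:eli}). The loss may be unbounded, may vanish or change sign, and may be a random vector, so the result is not confined to the range of the logarithmic correspondence with translation-invariant functionals on $L^\infty$. The main step is that elicitability and homogeneity force continuity along mixtures (Theorem~\ref{th:auto}). In earlier work, continuity is either assumed (\cite{SPWZ14}) or derived from continuity of the expected score (\cite[Proposition~3.4]{BB15}, \cite[Proposition~2.2]{FZ19}).

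Several ingredients have precedents. Weighted premia are studied in \cite{FZ08}, and the effect of weighting a score is described in \cite{G11}. A power factor like the one in \eqref{eq:H} appears in P\'ales's description \cite{P88} of homogeneous quasideviation means, where a continuous estimating equation is given from the start. The ratio inequality \eqref{eq:ratio} below is familiar from that theory (see \cite{BP22}) and from the aggregation of single-crossing functions (\cite{QS12}). Separating the acceptance set from its complement is the method of \cite{W06}.

Section~\ref{sec:set} fixes the setting and Section~\ref{sec:auto} proves automatic continuity. Section~\ref{sec:ax} contains the axiomatizations, and Section~\ref{sec:score} constructs scoring functions. Two lemmas are proved in the Appendix.

\section{Positively homogeneous functionals}\label{sec:set}

We work on a nonatomic probability space. Let $\X=\{e^W:W\in L^\infty\}$ be the set of losses bounded away from zero and infinity. Their laws form the set $\M_c$ of probability measures with compact support in $(0,\infty)$. Law-invariant functionals on $\X$ are identified with functionals on $\M_c$. Throughout, $U$ is uniform on $(0,1)$.

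\begin{definition}
A \emph{homogeneous premium} is a law-invariant map $\rho\colon\X\to(0,\infty)$ with $\rho(1)=1$ and $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda>0$. We say that $\rho$
\begin{enumerate}
\item[a)] is \emph{geometrically convex} if $\rho(X^tY^{1-t})\le\rho(X)^t\rho(Y)^{1-t}$ for $t\in(0,1)$;
\item[b)] is \emph{norm continuous} if it is continuous on $\X$ for $\|\cdot\|_\infty$;
\item[c)] has the \emph{Fatou property} if $\rho(X)\le\liminf\rho(X_n)$ whenever $X_n\to X$ in probability and $\sup_n\|\log X_n\|_\infty<\infty$;
\item[d)] has the \emph{Lebesgue property} if $\rho(X_n)\to\rho(X)$ for all such sequences.
\end{enumerate}
\end{definition}

Properties c) and d) are the lower-bounded versions introduced in \cite{ABL23}. By passing to quantile functions, they give lower semicontinuity and continuity, respectively, under weak convergence of laws supported in a fixed compact subset of $(0,\infty)$. A monotone homogeneous premium is a law-invariant return risk measure on $\X$. It is norm continuous, because $|\log\rho(X)-\log\rho(Y)|\le\|\log X-\log Y\|_\infty$.

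For elicitability we allow more general domains.

\begin{definition}
Let $E\subseteq\R^d$ be a Borel set with $\lambda E=E$ for all $\lambda>0$. A set $\D$ of Borel probability measures on $E$ is \emph{admissible} if
\begin{enumerate}
\item[a)] $\D$ is convex, invariant under the maps $y\mapsto\lambda y$, $\lambda>0$, and $\delta_0\notin\D$;
\item[b)] $\D$ contains every finitely supported law on $E$ other than $\delta_0$;
\item[c)] $\D$ contains the law $G$ of $e^Uy_0$ for some $y_0\in E\setminus\{0\}$.
\end{enumerate}
\end{definition}

Examples are $\M_c$, the laws of bounded strictly positive losses, and the laws of the nonzero elements of $L^\infty_+$ or of $L^q(\R^d)$, $0\le q\le\infty$. A \emph{segment} is a family $F_t=(1-t)F_0+tF_1$, $t\in[0,1]$, with $F_0,F_1\in\D$.

\begin{definition}\label{def:eli}
A functional $\rho\colon\D\to(0,\infty)$ has \emph{CxLS} if its level sets are convex, and is \emph{mixture continuous} if $t\mapsto\rho(F_t)$ is continuous for every segment. It is \emph{elicitable} if there is $S\colon(0,\infty)\times E\to\R$ such that, for every $F\in\D$, each $S(x,\cdot)$ is Borel and $F$-integrable, and $\rho(F)$ is the unique minimizer of $x\mapsto\int S(x,y)\dd F(y)$. Such an $S$ is called \emph{strictly consistent}.
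\end{definition}

As in \cite{FZ19}, expected scores are finite. Nothing is assumed about the dependence of $S$ on $x$.

It is convenient to drop the normalization of measures. Let $\C=\{cF:c>0,\ F\in\D\}$, and let $\C_f$ consist of its finitely supported members. Let $\tau_h\mu$ be the image of $\mu$ under $y\mapsto e^hy$, and put $T(cF)=\log\rho(F)$. Positive homogeneity and CxLS then read
\[
T(\tau_h\mu)=T(\mu)+h,\qquad T(\mu)=T(\nu)\ \Rightarrow\ T(\mu+\nu)=T(\mu).
\]
The \emph{acceptance cone} is $\B=\{\mu\in\C:T(\mu)\le0\}$, and $\B^c=\C\setminus\B$. When $\rho$ is positively homogeneous, we rescale $y_0$ so that $T(G)=0$. If $f$ is integrable under every law in $\D$, then
\begin{equation}\label{eq:G}
h\mapsto\int f\dd(\tau_hG)=\int_h^{h+1}f(e^uy_0)\dd u\quad\text{is continuous.}
\end{equation}

\begin{lemma}\label{lem:mono}
If $\rho$ has CxLS, then $t\mapsto T(F_t)$ is monotone on every interval on which it is continuous.
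\end{lemma}

\begin{proof}
Otherwise there are $t_1<t_2<t_3$ such that the value at $t_2$ is strictly above, or strictly below, both other values. By continuity, some value different from $T(F_{t_2})$ is taken on both sides of $t_2$. This contradicts CxLS.
\end{proof}

\section{Automatic mixture continuity}\label{sec:auto}

In this section $\D$ is admissible, and $\rho\colon\D\to(0,\infty)$ is positively homogeneous with a strictly consistent score $S$. Write $s(x,\mu)=\int S(e^x,y)\dd\mu(y)$, so that $T(\mu)$ is the unique minimizer of $s(\cdot,\mu)$.

\begin{lemma}\label{lem:rel}
The functional $\rho$ has CxLS. For any two segments $(F_t)$ and $(F'_u)$, the set $\{(t,u)\in[0,1]^2:T(F_t)=T(F'_u)\}$ is closed.
\end{lemma}

\begin{proof}
Let $V(\mu)=\min_xs(x,\mu)$. Then $V(\mu+\nu)\ge V(\mu)+V(\nu)$, with equality exactly when $s(\cdot,\mu)$ and $s(\cdot,\nu)$ have a common minimizer, that is, when $T(\mu)=T(\nu)$. A common minimizer also minimizes the sum, which gives CxLS.

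The set in question is thus the zero set of $V(F_t+F'_u)-V(F_t)-V(F'_u)$. Let $v$ be any of these three terms, as a function on $Q=[0,1]^2$. It is a finite infimum of affine functions, hence concave and upper semicontinuous. It is bounded below by its least value $m$ at a vertex. For $z\in Q$ and $\varepsilon\in(0,1)$, the set $(1-\varepsilon)z+\varepsilon Q$ is a neighborhood of $z$ in $Q$ on which $v\ge(1-\varepsilon)v(z)+\varepsilon m$. So $v$ is also lower semicontinuous, and the zero set is closed.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $(F_t)$ be a segment. If $f(t)=T(F_t)$ has a closed graph in $[0,1]\times\R$, then $f$ is continuous.
\end{lemma}

\begin{proof}
We first show that if $f$ is continuous on $(a,b)$, then its restriction to $[a,b]$ is continuous, and hence monotone. By Lemma~\ref{lem:mono}, $f(a+)$ exists in $[-\infty,\infty]$. If it is finite, it equals $f(a)$, since the graph is closed. Suppose that $f(a+)=\pm\infty$ and take $t_n\downarrow a$. By the intermediate value theorem there are $u_n\in(a,t_n)$ with
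\[
T(F_{u_n})=f(t_n)\pm1=T(\tau_{\pm1}F_{t_n}).
\]
Lemma~\ref{lem:rel} gives $T(F_a)=T(\tau_{\pm1}F_a)=T(F_a)\pm1$, which is absurd. The endpoint $b$ is treated in the same way.

Let $Z$ be the closed set of points at which $f$ is not locally bounded. Since the graph is closed, $f$ is continuous off $Z$ and the sets $\{|f|\le n\}$ are closed. Suppose $Z\ne\emptyset$. By Baire's theorem there are $z\in Z$ and a compact interval $J\subseteq[0,1]$, a neighborhood of $z$ in $[0,1]$, such that $f$ is bounded on $Z\cap J$. Let $Z'$ be $Z\cap J$ together with the endpoints of $J$. Each $t\in J\setminus Z'$ lies in an interval $(a,b)$ disjoint from $Z$ with $a,b\in Z'$. By the first paragraph, $f(t)$ lies between $f(a)$ and $f(b)$. So $f$ is bounded on $J$, contradicting $z\in Z$.
\end{proof}

\begin{theorem}\label{th:auto}
Every elicitable, positively homogeneous functional $\rho\colon\D\to(0,\infty)$ on an admissible domain is mixture continuous.
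\end{theorem}

\begin{proof}
Fix $N>0$ and consider first $G_t=(1-t)\tau_{-N}G+t\tau_NG$. Let $t_n\to t$ and $x_n=T(G_{t_n})\to x\in\R$. Since $T(\tau_{-x_n}G_{t_n})=0$,
\[
s(0,\tau_{-x_n}G_{t_n})\le s(z,\tau_{-x_n}G_{t_n})\qquad\text{for all }z\in\R.
\]
The forecasts $0$ and $z$ do not depend on $n$, so \eqref{eq:G} allows us to pass to the limit. Thus $0$ minimizes $s(\cdot,\tau_{-x}G_t)$, and $T(G_t)=x$. By Lemma~\ref{lem:graph}, $t\mapsto T(G_t)$ is continuous. In particular, it takes every value in $[-N,N]$.

Now let $(F_t)$ be any segment, and let $t_n\to t$ and $T(F_{t_n})\to x\in\R$. Choose $N>\sup_n|T(F_{t_n})|$, and then $u_n$ with $T(G_{u_n})=T(F_{t_n})$. Along a subsequence, $u_n\to u$. By Lemma~\ref{lem:rel}, $T(F_t)=T(G_u)=x$. So the graph is closed, and Lemma~\ref{lem:graph} applies again.
\end{proof}

\begin{remark}
The theorem fails if only finitely supported laws are considered and measurability in $y$ is dropped. For a discontinuous additive bijection $a\colon\R\to\R$, the score $(a(\log x)-a(\log y))^2$ elicits $\exp\big(a^{-1}(\E[a(\log X)])\big)$. This functional is positively homogeneous and not mixture continuous.
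\end{remark}

\section{Axiomatizations of weighted Orlicz premia}\label{sec:ax}

\subsection{Definition and properties}

\begin{definition}
A Borel function $\Psi\colon E\to(-\infty,\infty]$ is a \emph{kernel of index} $p\in\R$ if, for each $y\in E$, the function
\[
\Psi_y(\lambda)=\lambda^{-p}\Psi(\lambda y),\qquad\lambda>0,
\]
is nondecreasing and left-continuous. We put
\[
H_\Psi(F)=\inf\Big\{k>0:\int\Psi(y/k)\dd F(y)\le0\Big\}.
\]
The kernel has \emph{opposite plateaus} if some $\Psi_y$ equals a finite positive constant on an interval and some $\Psi_{y'}$ equals a negative constant on an interval. It is \emph{strict} if it is finite, has no opposite plateaus, and no $\Psi_y$ with $y\ne0$ vanishes on an interval. Intervals here have positive length.
\end{definition}

An \emph{Orlicz function} is a nondecreasing, left-continuous $\Phi\colon(0,\infty)\to(-\infty,\infty]$ such that $\Phi(y)>1$ if and only if $y>1$. On $E=(0,\infty)$, setting $\Phi=1+\Psi_1$ shows that the kernels of index $p$ with $H_\Psi(\delta_1)=1$ are exactly the functions
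\begin{equation}\label{eq:dict}
\Psi(y)=y^p(\Phi(y)-1)
\end{equation}
with $\Phi$ an Orlicz function. Then $H_\Psi=H_{p,\Phi}$, and $p=0$ gives the Orlicz premia. Opposite plateaus mean that $\Phi$ has a flat piece at a finite level above $1$ and another below $1$. Strictness means that $\Phi$ is finite, $\Phi<1$ on $(0,1)$, and $\Phi$ is strictly increasing on at least one of $(0,1)$ and $(1,\infty)$.

\begin{lemma}\label{lem:basic}
Let $\Psi$ be a kernel, and suppose that $\Psi^-(\cdot/k)$ is $F$-integrable for all $k>0$.
\begin{enumerate}
\item[a)] For $k>0$, $H_\Psi(F)\le k$ if and only if $\int\Psi(y/k)\dd F\le0$.
\item[b)] If $\Psi$ has no opposite plateaus and $k>H_\Psi(F)$, then either $\int\Psi(y/k)\dd F<0$ or $\Psi(y/k)=0$ for $F$-a.e.\ $y$. If $\Psi$ is strict and $F\ne\delta_0$, the first alternative holds.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g(k)=k^p\int\Psi(y/k)\dd F=\int\Psi_y(1/k)\dd F$ is nonincreasing, and it is right-continuous by monotone convergence. This gives a).

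For b), suppose $g(k)=0$ and take $k'\in(H_\Psi(F),k)$. Then $g(k')=0$ as well, so for $F$-a.e.\ $y$ the function $\Psi_y$ is a finite constant on $[1/k,1/k']$. These constants do not take both signs and have integral zero, so they vanish a.e. For a strict kernel this forces $F=\delta_0$.
\end{proof}

Call the kernel \eqref{eq:dict} \emph{nondegenerate} if it takes a negative value and a finite positive value. In that case $\int\Psi\dd\nu$ takes every real value as $\nu$ ranges over $\C_f$. In the degenerate case $H_{p,\Phi}=\esssup$, which is also the Orlicz premium of the function $\Phi_\infty$ equal to $1$ on $(0,1]$ and to $\infty$ on $(1,\infty)$.

\begin{proposition}\label{prop:H}
Let $p\in\R$, let $\Phi$ be an Orlicz function, and consider $H=H_{p,\Phi}$ on $\X$.
\begin{enumerate}
\item[a)] $H$ is a homogeneous premium with $\essinf\le H\le\esssup$. It has the Fatou property and CxLS, and both $\B$ and $\B^c$ are convex.
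\item[b)] $H$ is monotone if and only if it is an Orlicz premium.
\item[c)] $H$ is norm continuous if and only if $p=0$ or $\Phi$ has no opposite plateaus.
\item[d)] If $\Phi$ is strict, then $H$ has the Lebesgue property.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Homogeneity and the bounds follow from the definition. By Lemma~\ref{lem:basic}, $\{H\le k\}$ and its complement are convex sets of laws, which gives CxLS. The kernel $\Psi$ is lower semicontinuous and bounded below on compact sets, so Fatou's lemma gives the Fatou property.

b) Orlicz premia are monotone. Conversely, let $H$ be monotone. We may assume that $\Psi$ is nondegenerate. Suppose $y<y'$ and $\Psi(y')<c<\Psi(y)$, and take $\nu\in\C_f$ with $\int\Psi\dd\nu=-c$. Then $\delta_{y'}+\nu\in\B$ and $\delta_y+\nu\notin\B$, contradicting monotonicity. Hence $\Psi$ is nondecreasing and $H=H_{0,1+\Psi}$.

c) If $p=0$, then $H$ is monotone and so norm continuous. Suppose that there are no opposite plateaus. Let $X_n\to X$ in norm and $H(X)<k'<k$. For large $n$ we have $X_n/k\le X/k'$, and therefore
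\[
\E[X_n^p(\Phi(X_n/k)-1)]\le\E[X_n^p(\Phi(X/k')-1)].
\]
By Lemma~\ref{lem:basic}, $\Phi(X/k')$ is integrable, and the right side is either identically zero or tends to a negative limit. Hence $H(X_n)\le k$ eventually. Together with the Fatou property, this gives continuity.

Conversely, let $p\ne0$, and suppose that $\Phi-1$ equals $a\in(0,\infty)$ on $[u/\lambda,\lambda u]$ and $-b<0$ on $[v/\lambda,\lambda v]$, where $\lambda>1$. Let $X$ take the values $u$ and $v$ with probabilities proportional to $bv^p$ and $au^p$. Then $H(X)\le1/\lambda$. Replacing $u$ by an arbitrarily close $u'$ with $(u')^p>u^p$ gives a loss with premium greater than $1$.

d) Let $X_n\to X$ as in the Lebesgue property. Passing to subsequences, we may assume a.s.\ convergence. For $H(X)<k'<k$, the reverse Fatou lemma and Lemma~\ref{lem:basic} give
\[
\limsup_n\E[X_n^p(\Phi(X_n/k)-1)]\le\E[X^p(\Phi(X/k')-1)]<0.
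\]
So $\limsup H(X_n)\le H(X)$, and a) supplies the other inequality.
\end{proof}

\subsection{Axiomatization based on the acceptance set}

Two lemmas underlie all our representations. The first produces a linear functional and is proved in the Appendix. The second produces the index $p$.

\begin{lemma}\label{lem:sep}
Let a convex cone $\K$ of measures be the disjoint union of convex cones $\K_-$ and $\K_+$. Assume that $\{r\ge0:\mu+r\nu\in\K_-\}$ is closed for all $\mu,\nu\in\K$, and that $\alpha\in\K_-$ and $\beta\in\K_+$ satisfy $\alpha+\beta\in\K_-$. Then there is an additive, positively homogeneous $\ell\colon\K\to(-\infty,\infty]$ with $\K_-=\{\ell\le0\}$, $\ell(\alpha)=-1$ and $0<\ell(\beta)<\infty$.
\end{lemma}

\begin{lemma}\label{lem:index}
Let $\rho\colon\D\to(0,\infty)$ be positively homogeneous on an admissible domain. Let $\Psi\colon E\to(-\infty,\infty]$ be Borel, with $\lambda\mapsto\Psi(\lambda y)$ lower semicontinuous for each $y$. Assume that $\Psi$ takes a negative and a finite positive value on $E\setminus\{0\}$, and that
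\begin{equation}\label{eq:rep}
T(\mu)\le0\iff\int\Psi\dd\mu\le0
\end{equation}
for all $\mu\in\C_f$. Then $\Psi$ is a kernel of some index $p$. If $\rho$ is mixture continuous, this kernel is strict.
\end{lemma}

\begin{proof}
Write $\ell(\mu)=\int\Psi\dd\mu$ on $\C_f$, and fix $w\ne0$ with $0<\Psi(w)<\infty$, so that $T(\delta_w)>0$. For $h>0$ let
\[
J_h=\{q\in\R:\ell(\tau_{-h}\mu)\le e^{-qh}\ell(\mu)\text{ for all }\mu\in\C_f\}.
\]
By \eqref{eq:rep}, $\ell(\mu)\le0$ implies $\ell(\tau_{-h}\mu)\le0$. So the defining inequality is automatic when $\ell(\mu)\in\{0,\infty\}$. If $\ell(\nu)<0<\ell(\mu)<\infty$, the same implication applied to $\mu/\ell(\mu)+\nu/|\ell(\nu)|$ gives
\begin{equation}\label{eq:ratio}
\frac{\ell(\tau_{-h}\mu)}{\ell(\mu)}\le\frac{\ell(\tau_{-h}\nu)}{\ell(\nu)}<\infty.
\end{equation}
Thus $q\in J_h$ exactly when $e^{-qh}$ lies between the supremum of the left ratios and the infimum of the right ratios. For $h<T(\delta_w)$ this supremum is positive, so $J_h$ is nonempty and compact.

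Iteration gives $J_h\subseteq J_{nh}$ for all integers $n\ge1$. The sets $J_{2^{-n}}$ therefore have a common point $p$, and $p\in J_h$ for every dyadic $h>0$. For such $h$,
\[
\Psi(e^{-h}y)\le e^{-ph}\Psi(y)\qquad(y\in E).
\]
Here we took $\mu=\delta_y$ if $y\ne0$, and $\mu=\delta_0+\varepsilon\delta_w$ with $\varepsilon\downarrow0$ if $y=0$. Lower semicontinuity extends the inequality to all $h>0$. So each $\Psi_y$ is nondecreasing and lower semicontinuous, hence left-continuous.

Suppose that $\rho$ is mixture continuous. If $T(\mu)<0$ and $\nu\in\C_f$, then $\ell(\mu)+\varepsilon\ell(\nu)\le0$ for small $\varepsilon>0$. Hence $\Psi$ is finite, and $\nu=\delta_w$ gives $\ell(\mu)<0$. It follows that $\ell(\mu)=0$ implies $T(\mu)=0$. In particular,
\[
\ell(\mu)=\ell(\tau_h\mu)=0\quad\text{is impossible for }h>0.
\]
Applied to point masses, this shows that no $\Psi_y$ with $y\ne0$ vanishes on an interval. If there were opposite plateaus, we could rescale $y$ and $y'$ so that $\Psi_y=a>0$ and $\Psi_{y'}=-b<0$ on a common interval $[1,e^h]$. The points $y,y'$ are not both zero, and $\mu=b\delta_y+a\delta_{y'}$ gives a contradiction.
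\end{proof}

The next result is a version of \cite[Theorem~2]{BLR18} that does not require monotonicity.

\begin{theorem}\label{th:acc}
A homogeneous premium has the Fatou property and convex sets $\B$ and $\B^c$ if and only if it equals $H_{p,\Phi}$ for some $p\in\R$ and some Orlicz function $\Phi$.
\end{theorem}

\begin{proof}
The `if' part is Proposition~\ref{prop:H}. For the converse, by homogeneity it suffices to find a kernel \eqref{eq:dict} that satisfies \eqref{eq:rep} on all of $\C$.

\emph{Finitely supported laws.} If no member of $\B\cap\C_f$ charges $(1,\infty)$, then \eqref{eq:rep} holds on $\C_f$ with $\Psi=\Phi_\infty-1$. Otherwise take a member that does. As $\B^c$ is convex, it also charges $(0,1]$. It is thus a sum of measures $a\delta_y+b\delta_z$ with $a,b>0$ and $y\le1<z$, and one of these lies in $\B$. Apply Lemma~\ref{lem:sep} to $\K=\C_f$, $\K_-=\B\cap\C_f$, $\alpha=a\delta_y$ and $\beta=b\delta_z$, and put $\Psi(x)=\ell(\delta_x)$. Then \eqref{eq:rep} holds on $\C_f$.

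Given $c\in\R$, choose a positive combination $\nu$ of $\alpha$ and $\beta$ with $\ell(\nu)=-c$. The set $\{\Psi\le c\}=\{x:\delta_x+\nu\in\B\}$ is closed by the Fatou property. So $\Psi$ is lower semicontinuous, and Lemma~\ref{lem:index} shows that it has the form \eqref{eq:dict}.

\emph{General laws.} Suppose $\int\Psi\dd F\le0$. Let $r_n(y)=\exp(\lfloor n\log y\rfloor/n)\le y$, and let $\mu_n\in\C_f$ be the image of $(y/r_n(y))^p\dd F(y)$ under $r_n$. Then
\[
\int\Psi\dd\mu_n=\int y^p\big(\Phi(r_n(y))-1\big)\dd F(y)\le0.
\]
So $\mu_n\in\B$. As $\mu_n\to F$ weakly, with supports in a fixed compact set, $F\in\B$.

For the other implication, let $I\subset(0,\infty)$ be a compact interval. The probability measures in $\B$ supported in $I$ form a weakly compact convex set $\B_I$. We claim that its extreme points have at most two support points. If $F\in\B_I$ has three or more, it lies in the relative interior of a triangle $\Delta$ spanned by three mutually singular laws on $I$. If $\Delta\subseteq\B$, then $F$ is not extreme. Otherwise there is a nonconstant affine function $A$ with $A\le0$ on $\Delta\cap\B$ and $A\ge0$ on $\Delta\setminus\B$. Then $\Delta\cap\{A<0\}\subseteq\B$. By closedness, $\B$ contains every relative interior point of $\Delta$ with $A\le0$. It therefore contains a short segment centered at $F$ on which $A$ is constant. This proves the claim.

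By the Krein--Milman theorem, the finitely supported members of $\B_I$ are dense in $\B_I$. Since $F\mapsto\int\Psi\dd F$ is weakly lower semicontinuous on the laws on $I$, it is nonpositive on all of $\B_I$.
\end{proof}

\subsection{Axiomatizations based on CxLS}

The following proposition takes over the role that monotonicity plays in \cite[Lemma~31]{ABL23}. It does not assume mixture continuity, which fails for quantiles and for the essential supremum.

\begin{proposition}\label{prop:between}
If a norm continuous homogeneous premium has the Fatou property and CxLS, then $\B$ and $\B^c$ are convex.
\end{proposition}

\begin{proof}
\emph{Convexity of $\B$.} By homogeneity it suffices to exclude
\[
T(\mu)\le T(\nu)=0<T(\mu+\nu).
\]
By the Fatou property there is a largest $t\in[0,1]$ with $T(\mu+t\nu)\le0$, and $t<1$. Put $\mu'=\mu+t\nu$ and $h=-T(\mu')\ge0$. For $0<\varepsilon<1-t$, consider
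\[
g\mapsto T(\mu'+\varepsilon\tau_{-g}\nu),\qquad g\in[0,h].
\]
Varying $g$ rescales a loss on a fixed event, so this function is continuous by norm continuity. It is positive at $0$ by the choice of $t$, and equals $-h$ at $h$ by CxLS. Hence it vanishes at some $g_\varepsilon\in[0,h]$. Adding $(1-t)\nu$ and using CxLS again, we obtain
\[
T(\mu+\nu+\varepsilon\tau_{-g_\varepsilon}\nu)=0.
\]
As $\varepsilon\downarrow0$, the Fatou property gives $T(\mu+\nu)\le0$, a contradiction.

\emph{Convexity of $\B^c$.} By homogeneity it suffices to exclude
\[
T(\mu+\nu)=0<\min\{T(\mu),T(\nu)\}.
\]
We first fill the gaps in the support without leaving the level set. Let $X$ have law proportional to $\mu+\nu$, let $U$ be independent of $X$, and put $c(u)=\rho(X^u)$ for $u\in[0,1]$. The function $c$ is continuous, with $c(0)=c(1)=1$. Let $L$ be the law of $Z=X^U/c(U)$. If $U$ is replaced by $\lfloor nU\rfloor/n$, we obtain losses that converge to $Z$ in norm and whose laws are finite mixtures of laws with premium $1$. So $T(L)=0$.

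The support $I$ of $L$ is the union of the paths $\{x^u/c(u):u\in[0,1]\}$, for $x$ in the support of $X$. Each path joins $1$ to $x$. Thus $I$ is a compact interval containing the supports of $\mu$ and $\nu$.

By the Fatou property, $T(\mu+\varepsilon L)>0$ and $T(\nu+\varepsilon L)>0$ for small $\varepsilon>0$. Let $(F_t)$ be the segment joining the normalizations of these two measures. Every $F_t$ has support $I$, so its quantile function extends to a continuous nondecreasing map of $[0,1]$ onto $I$. When $t_n\to t$, these maps converge pointwise, and hence uniformly, because they are monotone with a continuous limit. Norm continuity shows that $t\mapsto T(F_t)$ is continuous. Lemma~\ref{lem:mono} now gives $T(\mu+\nu+2\varepsilon L)>0$, whereas this value is $0$ by CxLS.
\end{proof}

\begin{theorem}\label{th:cxls}
For a homogeneous premium $\rho$, the following are equivalent:
\begin{enumerate}
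\item[a)] $\rho$ has CxLS and the Fatou property, and is norm continuous;
\item[b)] $\rho=H_{p,\Phi}$ for some $p\in\R$ and some Orlicz function $\Phi$, where $p=0$ or $\Phi$ has no opposite plateaus.
\end{enumerate}
\end{theorem}

\begin{proof}
Under a), Proposition~\ref{prop:between} and Theorem~\ref{th:acc} give $\rho=H_{p,\Phi}$. The restriction on $(p,\Phi)$ and the converse implication follow from Proposition~\ref{prop:H}.
\end{proof}

\begin{example}
Neither regularity condition can be dropped. The essential infimum is norm continuous and has CxLS. It lacks the Fatou property, so it is not of the form \eqref{eq:H}.

Next, for $W\in L^\infty$ put $m=\E[W]$ and $z=\E[e^{2\pi iW}]$, and define
\[
\log\rho(e^W)=\min\{x\ge m:e^{-2\pi ix}z\in[0,\infty)\}.
\]
This is a homogeneous premium. The constraint is closed in $(x,m,z)$ and the minimum lies in $[m,m+1)$, so the Fatou property holds. The level set $\{\rho=1\}$ is given by
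\[
(m,z)\in\big((-1,0]\times(0,\infty)\big)\cup\{(0,0)\},
\]
which is convex. Hence $\rho$ has CxLS. However, if $W$ takes the values $0$ and $3/4$ with equal probabilities, then $\log\rho(e^W)=7/8>\esssup W$. So $\rho$ is not of the form \eqref{eq:H}.
\end{example}

Under geometric convexity both conditions hold automatically. The proof of the next lemma is in the Appendix.

\begin{lemma}\label{lem:gg}
A geometrically convex homogeneous premium is norm continuous and has the Fatou property.
\end{lemma}

\begin{theorem}\label{th:gg}
A homogeneous premium is geometrically convex and has CxLS if and only if it equals $H_{0,\Phi}$ for an Orlicz function such that $u\mapsto\Phi(e^u)$ is convex. In particular, every such premium is monotone.
\end{theorem}

\begin{proof}
If $\Phi(e^u)$ is convex, then $\{X:\E[\Phi(X)]\le1\}$ is closed under weighted geometric means. This gives geometric convexity, and CxLS holds by Proposition~\ref{prop:H}.

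Conversely, Lemma~\ref{lem:gg} and Theorem~\ref{th:cxls} give $\rho=H_\Psi$ with $\Psi$ as in \eqref{eq:dict}. In the degenerate case take $\Phi_\infty$. Otherwise we use the swapping argument of \cite[Proposition~28]{ABL23}. Suppose that
\[
\tfrac12\big(\Psi(y)+\Psi(y')\big)<c<\Psi\big(\sqrt{yy'}\big),
\]
and take $\nu\in\C_f$ with $\int\Psi\dd\nu=-c$. Let $X$ have law proportional to $\frac12\delta_y+\frac12\delta_{y'}+\nu$. Obtain $Y$ from $X$ by swapping the values on the two events that carry the first two terms. Then $\rho(X)=\rho(Y)\le1<\rho(\sqrt{XY})$, a contradiction.

So $\psi(u)=\Psi(e^u)$ is midpoint convex. Being lower semicontinuous, it is convex. Since $\psi\le0$ on $(-\infty,0]$, it is nondecreasing. Thus $1+\Psi$ is an Orlicz function of the required kind, and $\rho=H_{0,1+\Psi}$.
\end{proof}

Taking logarithms shows that monotonicity is likewise redundant in the characterization of convex risk measures with CxLS in \cite{DBBZ16}. For homogeneous premia that are convex in the ordinary sense, it is not redundant, as $\E[X^2]/\E[X]$ shows.

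\begin{remark}
Theorem~32 of \cite{ABL23} is stated for bounded strictly positive losses, but its proof takes logarithms and applies to $\X$. The restriction to $\X$ is necessary. On the larger domain, set $\rho(X)=\esssup X$ if $\essinf X>0$, and $\rho(X)=\frac12\esssup X$ otherwise. This is a law-invariant, geometrically convex return risk measure with CxLS, since having essential infimum zero passes to geometric means and to mixtures. But an Orlicz premium that equals $\esssup$ on $\X$ has a degenerate kernel, and then equals $\esssup$ on the larger domain too.
\end{remark}

\subsection{Axiomatization based on elicitability}

We now return to general domains and drop all regularity assumptions.

\begin{theorem}\label{th:eli}
Let $\D$ be admissible. For $\rho\colon\D\to(0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[a)] $\rho$ is positively homogeneous and elicitable;
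\item[b)] $\rho=H_\Psi$ for a strict kernel $\Psi$ that is integrable under every law in $\D$.
\end{enumerate}
The function $\Psi$ is unique up to a positive factor. If $E=(0,\infty)$ and $\rho(\delta_1)=1$, the representation reads $\rho=H_{p,\Phi}$ with $\Phi$ a strict Orlicz function.
\end{theorem}

\begin{proof}
Under b), homogeneity is clear and Proposition~\ref{prop:score} below provides a score. Assume a), and let $S$ and $s$ be as in Section~\ref{sec:auto}. By Theorem~\ref{th:auto}, $\rho$ is mixture continuous.

\emph{Step 1: a separating functional.} By Lemmas~\ref{lem:mono} and~\ref{lem:rel}, $\B$ and $\B^c$ are convex. Let $\alpha=\tau_{-1}G$, and let $\beta$ be a positive multiple of $\tau_2G$ so small that $\alpha+\beta\in\B$. Lemma~\ref{lem:sep} gives $\ell$ on $\C$ with $\B=\{\ell\le0\}$ and $\ell(\alpha)=-1$. If $T(\mu)<0$ and $\nu\in\C$, then $\ell(\mu)+\varepsilon\ell(\nu)\le0$ for small $\varepsilon>0$. Hence $\ell$ is finite, and
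\begin{equation}\label{eq:neg}
T(\mu)<0\ \Rightarrow\ \ell(\mu)<0.
\end{equation}

\emph{Step 2: $\ell$ is a limit of score differences.} For $h\in(0,1]$ put $d_h(\mu)=s(0,\mu)-s(h,\mu)$. Then
\begin{equation}\label{eq:order}
T(\mu)\le0\ \Rightarrow\ d_h(\mu)<0,\qquad T(\mu)\ge h\ \Rightarrow\ d_h(\mu)>0.
\end{equation}
This is the usual order-sensitivity argument (\cite{N85}, \cite{BB15}). If $T(\mu)\le0$, mixture continuity gives $r\ge0$ with $T(\mu+r\tau_hG)=0$. Strict consistency yields $d_h(\mu+r\tau_hG)<0<d_h(\tau_hG)$, so $d_h(\mu)<0$. The second implication follows likewise from an $r\ge0$ with $T(\mu+rG)=h$.

Put $\ell_h=d_h/|d_h(\alpha)|$, so that $\ell_h(\alpha)=-1$. Let $T(\mu)>0$. Since $\mu+\ell(\mu)\alpha\in\B$, \eqref{eq:order} gives $\ell_h(\mu)<\ell(\mu)$. For $0\le r<\ell(\mu)$ we have $T(\mu+r\alpha)>0$, so $\ell_h(\mu)>r$ for small $h$. Thus $\ell_h(\mu)\to\ell(\mu)$ as $h\downarrow0$. The convergence extends to every $\mu\in\C$, because $T(\mu+r\beta)>0$ for large $r$.

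We have $\ell_h(\mu)=\int\psi_h\dd\mu$, where
\[
\psi_h(y)=\frac{S(1,y)-S(e^h,y)}{|d_h(\alpha)|}.
\]
Taking $\mu=\delta_y$, and $\mu=\delta_0+\delta_{y_0}$ if $0\in E$, we see that $\psi_{1/n}$ converges pointwise to a finite Borel function $\Psi$, with $\Psi(y)=\ell(\delta_y)$ for $y\ne0$.

\emph{Step 3: $\ell$ is an integral.} Choose $\kappa>0$ with $T(\beta+\kappa\alpha)\ge1$. Then $\kappa<\ell_h(\beta)<\ell(\beta)$ for all $h\in(0,1]$. Let $\ell'=\ell\circ\tau_{-1}$. By \eqref{eq:neg}, $\ell'(\alpha)<0<\ell'(\beta)$. By \eqref{eq:neg} and \eqref{eq:order}, $\ell_h$ is negative on $\{\ell=0\}$ and positive on $\{\ell'=0\}$. Adding to $\mu$ the nonnegative multiple of $\alpha$ or $\beta$ that makes $\ell$, respectively $\ell'$, vanish, we obtain
\[
\frac{\ell'(\mu)^+}{|\ell'(\alpha)|}-\frac{\ell(\beta)}{\ell'(\beta)}\,\ell'(\mu)^-
\ \le\ \ell_h(\mu)\ \le\ \ell(\mu)^+-\frac{\kappa}{\ell(\beta)}\,\ell(\mu)^-.
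\]
So there are constants $0<c<C$ such that, for all $y\ne0$ and $h\in(0,1]$,
\begin{equation}\label{eq:dom}
c\Psi^+(y/e)-C\Psi^-(y/e)\le\psi_h(y)\le C\Psi^+(y)-c\Psi^-(y).
\end{equation}
With $h=1$, this bounds both $\Psi^-(y)$ and $\Psi^+(y/e)$ by $|\psi_1(y)|/c$. As $\D$ is scale invariant, $\Psi(\cdot/k)$ is integrable under every law in $\D$, for every $k>0$. Dominated convergence, justified by \eqref{eq:dom}, now gives $\ell(\mu)=\int\Psi\dd\mu$. Thus \eqref{eq:rep} holds on $\C$, and $\rho=H_\Psi$.

\emph{Step 4: $\Psi$ is a strict kernel.} We check lower semicontinuity along rays. Suppose that $y\ne0$, $h_n\to0$ and $\Psi(e^{h_n}y)\le a<b<\Psi(y)$. Take a positive combination $\nu$ of $\alpha$ and $\beta$ with $\ell(\nu)=-b$. By \eqref{eq:G}, $\ell(\tau_{h_n}\nu)\to-b$. So for large $n$ we have $\ell(\tau_{h_n}(\delta_y+\nu))\le0$, that is, $T(\delta_y+\nu)\le-h_n$. In the limit $\delta_y+\nu\in\B$, and hence $\Psi(y)\le b$, a contradiction. Since $\ell(\alpha)<0<\ell(\beta)$, the function $\Psi$ takes both signs on $E\setminus\{0\}$. Lemma~\ref{lem:index} now gives b).

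\emph{Uniqueness.} By Lemma~\ref{lem:basic}, any kernel as in b) satisfies \eqref{eq:rep} on $\C$ and can be scaled so that $\int\Psi\dd\alpha=-1$. Then $\int\Psi\dd\mu=\min\{r\ge0:\mu+r\alpha\in\B\}$ for $\mu\in\B^c$. Applying this to $\beta$ and to $\delta_y+r\beta$ with $r$ large determines $\Psi(y)$.
\end{proof}

On $\X$, the gap between CxLS and elicitability can now be stated exactly.

\begin{corollary}
A homogeneous premium is elicitable if and only if it has CxLS and the Lebesgue property.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{th:eli} and Proposition~\ref{prop:H}. Conversely, the Lebesgue property implies the Fatou property, norm continuity and mixture continuity. Theorem~\ref{th:cxls} gives $\rho=H_\Psi$, and $\Psi$ is nondegenerate because $\esssup$ is not mixture continuous. By Lemma~\ref{lem:index}, $\Psi$ is a strict kernel. It is locally bounded, so Theorem~\ref{th:eli} applies.
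\end{proof}

\section{Consistent scoring functions for weighted Orlicz premia}\label{sec:score}

It remains to construct the scores. The construction adapts \cite[Theorem~39]{ABL23}.

\begin{proposition}\label{prop:score}
Let $\D$ be admissible. Let $\Psi$ be a strict kernel of index $p$, integrable under every law in $\D$, with $0<H_\Psi<\infty$ on $\D$. For every continuous $w\colon(0,\infty)\to(0,\infty)$, the score
\[
S(x,y)=-\int_1^xw(z)\,z^p\,\Psi(y/z)\dd z
\]
is strictly consistent for $H_\Psi$.
\end{proposition}

\begin{proof}
For $z$ between $1$ and $x$, monotonicity of $\Psi_y$ gives $|z^p\Psi(y/z)|\le|\Psi(y)|+x^p|\Psi(y/x)|$. So $S(x,\cdot)$ is integrable, and by Fubini's theorem
\[
\int S(x,y)\dd F(y)=-\int_1^xw(z)\,z^p\int\Psi(y/z)\dd F(y)\dd z.
\]
By Lemma~\ref{lem:basic}, the inner integral is positive for $z<H_\Psi(F)$ and negative for $z>H_\Psi(F)$. Hence $H_\Psi(F)$ is the unique minimizer.
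\end{proof}

\begin{corollary}
Every elicitable homogeneous premium has the strictly consistent score
\[
S(x,y)=\int_1^{y/x}t^{p-1}\big(\Phi(t)-1\big)\dd t,
\]
with $p$ and $\Phi$ as in Theorem~\ref{th:eli}. This score depends only on $y/x$, is nonnegative, and vanishes only for $x=y$.
\end{corollary}

\begin{proof}
Take $w(z)=z^{-p-1}$, add the locally bounded function $y\mapsto\int_1^y\Psi(y/z)z^{-1}\dd z$, and substitute $t=y/z$. The sign statements hold because $\Phi<1$ on $(0,1)$ and $\Phi>1$ on $(1,\infty)$.
\end{proof}

\begin{example}[Gini means]
For $\Phi(y)=y^q$ with $q>0$,
\[
H_{p,\Phi}(X)=\big(\E[X^{p+q}]/\E[X^p]\big)^{1/q}.
\]
The kernel $y^{p+q}-y^p$ is nondecreasing exactly when $-q\le p\le0$. For all other $p$ the premium is elicitable but not monotone, so it is not an Orlicz premium.
\end{example}

\begin{example}[No identification function]
The Orlicz function $\Phi(y)=y+1_{\{y>1\}}$ is strict, so $H_{p,\Phi}$ is elicitable for every $p$. It equals $1$ at $\delta_1$, and also at $(1-t)\delta_1+t\delta_{1/2}$ for small $t>0$. An identification function $I$ would therefore satisfy $I(1,1/2)=0$, although the premium of $\delta_{1/2}$ is $1/2$. These premia are covered by Theorem~\ref{th:eli} but not by \cite[Theorem~36]{ABL23}.
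\end{example}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $\K'$ be the set of $\mu\in\K$ such that $\mu+r\alpha\in\K_-$ for some $r\ge0$. It is a convex cone containing $\K_-$ and $\beta$. For $\mu\in\K'\cap\K_+$, these $r$ form a closed half-line $[\ell(\mu),\infty)$ with $\ell(\mu)>0$. On $\K'\cap\K_+$ the function $\ell$ is positively homogeneous. It is subadditive because $\K_-$ is a convex cone, and superadditive because $\K_+$ is one.

For any $\mu\in\K$, the closedness assumption gives $\beta+\varepsilon\mu\in\K_+$ for small $\varepsilon$, so $\mu+t\beta\in\K_+$ for large $t$. For $\mu\in\K'$ and such $t$, define
\[
\ell(\mu)=\ell(\mu+t\beta)-t\ell(\beta).
\]
By additivity this does not depend on $t$, and it is an additive, positively homogeneous extension to $\K'$. The half-line description gives $\ell(\alpha+t\beta)=t\ell(\beta)-1$ for large $t$, so $\ell(\alpha)=-1$. If $\mu\in\K_-$, then $\mu+t(\beta+\ell(\beta)\alpha)\in\K_-$. Hence $\ell(\mu+t\beta)\le t\ell(\beta)$, and $\ell(\mu)\le0$.

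Finally, set $\ell=\infty$ outside $\K'$. For additivity we must show that $\mu\notin\K'$ implies $\mu+\nu\notin\K'$ for every $\nu\in\K$. Choose $t$ with $\nu+t\beta\in\K_+$. Then $(\mu+r\alpha)+(\nu+t\beta)\in\K_+$ for all $r\ge0$, so $\mu+\nu+t\beta\notin\K'$. As $\beta\in\K'$, it follows that $\mu+\nu\notin\K'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gg}]
The functional $\varphi(W)=\log\rho(e^W)$ is finite, convex and law invariant on $L^\infty$, and $\varphi(W+c)=\varphi(W)+c$. Let $0\le W\le1$. By law invariance we may assume that $U$ is independent of $W$. The fractional part $U'$ of $W+U$ is uniform, and $N=\lfloor W+U\rfloor$ is Bernoulli with some parameter $q\in[0,1]$. From $W=U'-U+N$ we get
\[
\varphi(W)\le\tfrac13\big(\varphi(3U)+\varphi(-3U)+\varphi(3N)\big).
\]
Moreover, $N$ has the law of $\lfloor q+U\rfloor=q+U-U''$, where the fractional part $U''$ of $q+U$ is uniform. Hence
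\[
\varphi(3N)\le3+\tfrac12\big(\varphi(6U)+\varphi(-6U)\big).
\]
So the finite convex functional $\varphi$ is bounded above on a ball, and is therefore norm continuous. The same then holds for $\rho$.

On a nonatomic space, every norm-closed, convex, law-invariant subset of $L^\infty$ is $\sigma(L^\infty,L^1)$-closed (\cite{JST06}, \cite{S10}). This applies to the sublevel sets of $\varphi$. Bounded convergence in probability implies $\sigma(L^\infty,L^1)$-convergence, so $\rho$ has the Fatou property.
\end{proof}

\end{document}
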